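\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Graph Alignment via Branching on the Birkhoff Relaxation:\\ The Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two correlated Gaussian Wigner matrices with noise level $\sigma$, the minimizer of the Birkhoff relaxation is known to move away from the planted permutation near $\sigma=n^{-1/2}$. In experiments, rounding keeps working well beyond this point, so it is unclear whether the threshold has a computational meaning. We show that it does. We ask how many copies of the relaxation branch-and-bound must solve in order to find the optimal alignment and prove that it is optimal. The answer is polynomial in $n$ if and only if $\sigma=O(n^{-1/2})$. For $n^{-1/2}\ll\sigma\le1$, it is
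\[
(n!)^{(1+o(1))\,\sigma^2/(2+\sigma^2)}.
\]
The upper bound is attained by assigning the vertices one at a time in a fixed order. The lower bound holds for every cover of the permutation matrices by convex sets, so no branching rule and no valid cutting planes in the assignment variables can improve the exponent. The main step is to show that the objective agrees with its expectation on the entire Birkhoff polytope, up to a factor $1\pm\epsilon$ and an additive constant independent of $n$.
\end{abstract}

\section{Introduction}
Let $A$ and $B$ be the weighted adjacency matrices of two graphs on $[n]$. Aligning the graphs amounts to solving the quadratic assignment problem (QAP)
\begin{align}
\OPT=\min_{\Pi\in\calP_n}f(\Pi),\qquad f(X)=\|AX-XB\|_F^2, \label{eq:qap}
\end{align}
where $\calP_n$ denotes the permutation matrices. The Birkhoff relaxation minimizes the same convex function over the polytope $\calB_n$ of doubly stochastic matrices. We write $X^\star$ for a minimizer.

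Varma, Waldspurger and Massouli\'e \cite{VWM} studied $X^\star$ when $B$ is a relabeled copy of a Gaussian matrix $A$, perturbed by noise of size $\sigma$. They proved that $X^\star$ is close to the planted permutation for $\sigma\le n^{-1-\epsilon}$ and far from it for $\sigma\ge n^{-1/2+\epsilon}$. Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW} extended the first range to $\sigma=o(n^{-1/2}/\log^4n)$. They describe the resulting threshold as structural: it matches neither the statistical nor the algorithmic limit of recovery, and in simulations the rounded solution stays correct far above it.

These works concern the minimizer. A relaxation also has a minimum \emph{value}, which is a lower bound on $\OPT$, and this is what an exact solver uses. If the bound is too weak, the solver splits the polytope and tries again on each piece. This suggests the following question.
\begin{quote}
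\emph{Into how many pieces must the Birkhoff relaxation be split before its value is correct?}
\end{quote}
We determine the logarithm of this number to first order, over all ways of splitting. The number ceases to be polynomial exactly at $\sigma\asymp n^{-1/2}$.

\subsection{Gaussian Wigner Model}
A GOE matrix is symmetric with independent entries on and above the diagonal, distributed as $N(0,2/n)$ on the diagonal and $N(0,1/n)$ above it. In the Gaussian Wigner Model, $A$ and $Z$ are independent GOE matrices, $\Pi^\star\in\calP_n$ is unknown, and we observe $A$ and $B=(\Pi^\star)^T(A+\sigma Z)\Pi^\star$. As in \cite{VWM}, we take $\sigma=\sigma_n\in[0,1]$. In this range, solving \eqref{eq:qap} recovers $\Pi^\star$ with high probability \cite{Gan,WXY}; our proofs do not use this fact.

More generally, a \emph{Wigner matrix} $W$ is symmetric, its entries on and above the diagonal are independent and centered, its off-diagonal entries have variance $1/n$, and the subgaussian norms $\|\sqrt nW_{ij}\|_{\psi_2}$ are bounded by a constant. The letters $c,C$ denote positive constants that depend only on this bound, and $C_\epsilon$ may also depend on $\epsilon$. We write w.h.p.\ for ``with probability $1-o(1)$''. The operator and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $J$ is the all-ones matrix.

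\subsection{Branch-and-Bound}
For $0\le v\le\OPT$, a \emph{$v$-certificate} is a family of convex subsets of $\bbR^{n\times n}$ that covers $\calP_n$ and satisfies $f\ge v$ on each member. Let $N^\star(v)$ be the smallest size of a $v$-certificate.

Consider any branch-and-cut method that bounds a node by minimizing $f$ over the convex region of that node. It may branch on arbitrary disjunctions, chosen with full knowledge of $(A,B)$. It may also add any number of inequalities in $X$ that are valid for the permutations in the node. Once it has proved that $\OPT\ge v$, its leaves form a $v$-certificate. Hence it has at least $N^\star(v)$ leaves.

For the upper bound we use the simplest such method. A \emph{node} is an injective map $p:[k]\to[n]$ with $0\le k\le n$. Its face and its bound are
\[
\calF_p=\{X\in\calB_n:X_{i,p(i)}=1\text{ for all }i\le k\},\qquad \ell(p)=\min_{X\in\calF_p}f(X).
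\]
To \emph{split} $p$ is to create its $n-k$ extensions to $[k+1]$. Starting from the empty map, split every node with $\ell(p)\le v$, and let $N(v)$ be the number of nodes in the resulting tree. Its leaves form a $v$-certificate, so
\begin{align}
N^\star(v)\le N(v)\le1+n\cdot\#\{p:\ell(p)\le v\}. \label{eq:count}
\end{align}
\emph{Best-first search} repeatedly selects a leaf with the smallest bound. It returns that leaf if it is a full permutation, and splits it otherwise. Some leaf always contains an optimal permutation, so every selected leaf has bound at most $\OPT$. The search therefore solves \eqref{eq:qap}, with a proof of optimality, using at most $N(\OPT)$ convex quadratic programs.

\subsection{Main Contributions}
Our main result is that $N^\star(v)$ and $N(v)$ both equal $n^{v/(2+\sigma^2)}$, up to a factor $1\pm\epsilon$ and an additive constant in the exponent. Since $\OPT\approx\sigma^2n$, best-first search is polynomial when $\sigma=O(n^{-1/2})$, and all certificates of optimality are superpolynomial when $\sigma\sqrt n\to\infty$. There is no logarithmic gap between these conditions. When $\sigma\sqrt n$ is below a small constant, the search never splits a node containing a wrong assignment.

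Two estimates lie behind this. The first is an entropy inequality, which says that a set of permutations can have a barycenter of large Frobenius norm only if the set is small. The second compares $f$ with its expectation uniformly on $\calB_n$. The expected objective serves as a heuristic in \cite{FMWX,VWM}. Our comparison allows it to be used rigorously on all convex subsets of $\calB_n$ at once, including those chosen after seeing the data.

\subsection{Related Work}
Table~\ref{tab:comparison} lists the guarantees for the Birkhoff relaxation in this model. The earlier ones solve a single convex program. We allow several and ask for more, namely the exact optimum together with a proof. The arguments in \cite{VWM,MVVW} work in the eigenbasis of $A$. They yield the estimate $\|AX-XA\|_F\ge c(1-\Tr(X)/n)/\log^4n$ on $\calB_n$ \cite{MVVW}. Its right side is at most $c/\log^4n$, whereas pruning requires a bound that grows with the number of wrong assignments.

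\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Paper}&\textbf{Noise}&\textbf{Convex programs}&\textbf{Guarantee}\\
\hline
\cite{AT}&$\sigma=0$&one&$X^\star=\Pi^\star$\\
\cite{VWM}&$\sigma\le n^{-1-\epsilon}$&one&$o(n)$ errors\\
\cite{MVVW}&$\sigma=o(n^{-1/2}/\log^4n)$&one&$o(n)$ errors\\
This paper&$\sigma\le cn^{-1/2}$&$O(n^2)$&certified optimum\\
This paper&$\sigma=O(n^{-1/2})$&$n^{O(1)}$&certified optimum\\
This paper&$n^{-1/2}\ll\sigma\le1$&$(n!)^{(1+o(1))\sigma^2/(2+\sigma^2)}$, tight&certified optimum\\
\hline
\end{tabular}
\caption{Guarantees based on the Birkhoff relaxation in the Gaussian Wigner Model.}
\label{tab:comparison}
\end{table}

Our lower bound is about proofs of optimality built from $f$. It does not say that recovery is hard. Other methods recover $\Pi^\star$ in polynomial time for $\sigma\le c/\log n$ \cite{FMWX} and for constant $\sigma$ \cite{DL}.

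Branch-and-bound is the standard exact method for QAP; see \cite{AB} for convex quadratic bounds and \cite{HNT} for semidefinite ones. The closest average-case result that we know is due to Dyer, Frieze and McDiarmid \cite{DFM}. They show that certain algorithms based on linear programming take more than exponential time on QAPs with independent costs and no planted solution. Tree sizes for integer linear programs are studied in \cite{DT,DDM1,DDM2}. The idea of averaging the integer points in a leaf comes from the lower bounds in \cite{DT,DDM2}. At the root it reduces to the comparison with $J/n$ made in \cite{VWM}.

Our entropy inequality is a relative of the permanent inequality of Carlen, Lieb and Loss \cite{CLL}, whose entropy form would lose a factor $2$ in the exponent. Our uniform estimate is a restricted isometry property for a quadratic chaos, in the spirit of \cite{KMR}. Its proof borrows the separation of heavy and light entries from \cite{FKS}, and uses a comparison of processes modeled on Chevet's inequality \cite[Section 8.7]{Ver}.

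\section{Main Result}
\begin{theorem}\label{thm:main}
Let $A,B$ follow the Gaussian Wigner Model with $\sigma=\sigma_n\in[0,1]$, and fix $\epsilon\in(0,1)$. Then w.h.p.\ $|\OPT-\sigma^2n|\le\epsilon\sigma^2n+C_\epsilon$, and the following hold.
\begin{itemize}
\item \textbf{Lower Bound:} For all $v\in[0,\OPT]$, we have $N^\star(v)\ge n^{(1-\epsilon)v/(2+\sigma^2)-C_\epsilon}$.
\item \textbf{Upper Bound:} For all $v\in[0,\OPT]$, we have $N(v)\le n^{(1+\epsilon)v/(2+\sigma^2)+C_\epsilon}$.
\item \textbf{No Backtracking:} There is an absolute constant $c>0$ such that, if $\sigma\le cn^{-1/2}$, then best-first search returns $\Pi^\star$ and $N(\OPT)=1+n(n+1)/2$.
\end{itemize}
\end{theorem}
Since $\epsilon$ is arbitrary, $N^\star\le N$, and $\log n!\sim n\log n$, we obtain the threshold and the exponent.
\begin{corollary}\label{cor:exponent}
If $\sigma=O(n^{-1/2})$, then $N(\OPT)\le n^{O(1)}$ w.h.p. If $\sigma\sqrt n\to\infty$, then for each fixed $\alpha\in(0,1]$, w.h.p.\ both $N^\star(\alpha\OPT)$ and $N(\alpha\OPT)$ are of the form
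\[
(n!)^{(1+o(1))\,\alpha\sigma^2/(2+\sigma^2)}.
\]
\end{corollary}
Thus, above the threshold, even certifying a constant fraction of $\OPT$ takes superpolynomially many pieces. At $\sigma=s/\sqrt n$ with $s$ a large constant, the degree of the polynomial is asymptotic to $s^2/2$.

If one gives up the sharp constant, the noise need not be random.
\begin{theorem}\label{thm:arbitrary}
For all $n\ge21$ and all symmetric $A,B$ with $\Lambda=\|A\|_2+\|B\|_2>0$, we have $N^\star(\OPT)\ge(n/e^2)^{\OPT/\Lambda^2-21}$. If $A$ is a Wigner matrix, then w.h.p.\ $N(\OPT)\le n^{5\OPT+C}$ simultaneously for all symmetric $B$.
\end{theorem}
\begin{corollary}\label{cor:edit}
For a $1-o(1)$ fraction of the graphs $G$ on $[n]$ and for every graph $H$ on $[n]$, best-first search computes their edit distance $d$ in time $n^{O(1+d/n)}$. Here $d$ is the least number of edge insertions and deletions that make $G$ isomorphic to $H$.
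\end{corollary}
These two statements are proved in Appendix~\ref{app:arbitrary}.

To see where the exponent comes from, take $\Pi^\star=I$. For a matrix $X$, write $t=\Tr(X)/n$ and $X^\circ=X-tI$, and define
\begin{align}
g(X)=(2+\sigma^2)\|X\|_F^2-\frac2n\Tr(X)^2=(2+\sigma^2)\|X^\circ\|_F^2+\sigma^2nt^2. \label{eq:g}
\end{align}
On $\calB_n$, this differs by $O(1)$ from the population objective $\bbE f(X)$ considered in \cite{FMWX,VWM}. Each wrong assignment puts a $1$ off the diagonal, which contributes $2+\sigma^2$ to $g$. Since $g(I)=\sigma^2n$, a node should be discarded after about $\sigma^2n/(2+\sigma^2)$ wrong assignments, and each of them can be made in about $n$ ways.

This calculation leaves two issues open. A different shape of leaf might cover more permutations at the same cost. Also, the minimizer on a leaf is fitted to $(A,B)$, and $f$ is not uniformly close to $g$ on $\bbR^{n\times n}$. For instance, when $\sigma=0$ we have $f(A)=0$ and $g(A)\approx2n$. The two lemmas of the next section address these issues.

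\section{Proof of Theorem~\ref{thm:main}}
The substitution $X\mapsto X(\Pi^\star)^T$ replaces $B$ by $A+\sigma Z$. It maps certificates to certificates and relabels the children of each node. We may therefore assume that $\Pi^\star=I$. All three parts of the proof use the following lemma, which is proved in Section~\ref{sec:uniform}.

\begin{lemma}\label{lem:uniform}
Let $A,Z$ be independent Wigner matrices, let $\sigma\in[0,1]$, and let $B=A+\sigma Z$. For each fixed $\epsilon\in(0,1)$, w.h.p.
\[
|f(X)-g(X)|\le\epsilon g(X)+C_\epsilon\qquad\text{for all }X\in\calB_n.
\]
\end{lemma}
By \eqref{eq:g}, the minimum of $g$ on $\calP_n$ is $g(I)=\sigma^2n$. The estimate of $\OPT$ in Theorem~\ref{thm:main} follows at once.

\subsection{Part I: Lower Bound}
Fixing $k\ll n$ assignments keeps a fraction of about $n^{-k}$ of all permutations, and their barycenter has squared norm $k+1$. The next lemma shows that this trade-off is essentially the best possible.

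\begin{lemma}\label{lem:entropy}
Let $n\ge21$, let $\calQ\subseteq\calP_n$ be nonempty, and let $X=|\calQ|^{-1}\sum_{\Pi\in\calQ}\Pi$. Then
\[
\log\frac{n!}{|\calQ|}\ge\left(\|X\|_F^2-21\right)(\log n-2).
\]
\end{lemma}
\begin{proof}
Let $\Omega=\{(i,j):X_{ij}\ge e^3/n\}$. Set $\Phi_{ij}=\log(nX_{ij}/e)$ on $\Omega$ and $\Phi_{ij}=0$ elsewhere. Put $z_{ij}=e^{\Phi_{ij}}-1\ge0$ and $z=\sum_{i,j}z_{ij}$, and note that $ez/n\le\sum_\Omega X_{ij}$.

Let $\pi$ be a uniform permutation with matrix $\Pi$. The probability that $\pi$ takes prescribed values at $k$ distinct points is at most $(n-k)!/n!\le(n!)^{-k/n}\le(e/n)^k$. Expanding the product below, we get
\[
\bbE e^{\langle\Phi,\Pi\rangle}=\bbE\prod_{i=1}^n\left(1+z_{i\pi(i)}\right)\le\sum_{k=0}^n\left(\frac en\right)^k\frac{z^k}{k!}\le e^{ez/n}.
\]
Jensen's inequality on $\calQ$ shows that the left side is at least $(|\calQ|/n!)e^{\langle\Phi,X\rangle}$. Hence
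\[
\log\frac{n!}{|\calQ|}\ge\langle\Phi,X\rangle-\frac{ez}n\ge\sum_\Omega X_{ij}\log\frac{nX_{ij}}{e^2}\ge(\log n-2)\sum_\Omega X_{ij}^2.
\]
The last step holds because $x\mapsto x^{-1}\log(nx/e^2)$ is nonincreasing on $[e^3/n,1]$. The entries of $X$ sum to $n$, so those outside $\Omega$ contribute at most $e^3<21$ to $\|X\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Part I)]
Take a $v$-certificate of size $N^\star(v)$. One of its sets contains at least $n!/N^\star(v)$ permutation matrices. Being convex, it also contains their barycenter $X\in\calB_n$. By Lemma~\ref{lem:entropy},
\begin{align}
f(X)\ge v\qquad\text{and}\qquad\log N^\star(v)\ge\left(\|X\|_F^2-21\right)(\log n-2). \label{eq:bary}
\end{align}
Lemma~\ref{lem:uniform} and \eqref{eq:g} give $f(X)\le(1+\epsilon)(2+\sigma^2)\|X\|_F^2+C_\epsilon$. Therefore
\[
\log N^\star(v)\ge\left(\frac{v-C_\epsilon}{(1+\epsilon)(2+\sigma^2)}-21\right)(\log n-2).
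\]
For large $n$ we have $(1-2/\log n)/(1+\epsilon)\ge1-\epsilon$, and the lower bound follows after enlarging $C_\epsilon$.
\end{proof}

\subsection{Part II: Upper Bound}
A node with many correct assignments can survive to a large depth, and there are then many choices for the positions of its errors. We control these choices by showing that correct assignments also raise the bound.

\begin{proof}[Proof of Theorem~\ref{thm:main} (Part II)]
Apply Lemma~\ref{lem:uniform} with $\eta=\epsilon/5$ in place of $\epsilon$, and set
\[
h=\frac v{2+\sigma^2},\qquad\kappa=\frac{\sigma^2n}{2+\sigma^2},\qquad u=(1+2\eta)h+2C_\eta.
\]
From $v\le f(I)\le(1+\eta)\sigma^2n+C_\eta$, we get
\begin{align}
\kappa\ge(1-\eta)h-C_\eta. \label{eq:kappa}
\end{align}
Say that a node $p:[k]\to[n]$ has \emph{type} $(m,w)$ if it has $m$ fixed points and $w=k-m$. There are at most $\binom{m+w}{w}n^w$ nodes of this type.

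Suppose that such a node has $\ell(p)\le v$, and choose $X\in\calF_p$ with $f(X)\le v$. Lemma~\ref{lem:uniform} gives $g(X)\le(v+C_\eta)/(1-\eta)\le(2+\sigma^2)u$. The matrix $X^\circ$ has $w$ off-diagonal entries equal to $1$ and $m$ diagonal entries equal to $1-t$. So, by \eqref{eq:g},
\[
u\ge w+m(1-t)^2+\kappa t^2\ge w+\tfrac12\min(m,\kappa).
\]
If $m\le\kappa$, then for large $n$,
\[
\binom{m+w}{w}n^w\le2^m(2n)^w\le(2n)^{w+m/2}\le(2n)^u\le n^{(1+\eta)u}\le n^{(1+5\eta)h+5C_\eta}.
\]
If $m>\kappa$, then
\[
\binom{m+w}{w}n^w\le n^{2w}\le n^{2u-\kappa}\overset{\eqref{eq:kappa}}{\le}n^{(1+5\eta)h+5C_\eta}.
\]
There are at most $(n+1)^2$ types, so \eqref{eq:count} gives $N(v)\le n^{(1+\epsilon)h+5C_\eta+4}$.
\end{proof}

\subsection{Part III: No Backtracking}
We show that a single wrong assignment already costs a constant. For $i\ne j$ and $\eta>0$, let
\[
\Omega_{ij}=\{(k,l)\in[n]^2:|A_{ki}-B_{lj}|\le\eta/\sqrt n\}.
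\]
\begin{claim}\label{claim:smallball}
Fix $\eta\in(0,1)$ and let $\sigma=o(1)$. W.h.p., for all $i\ne j$, the set $\Omega_{ij}$ has at most $\eta n^2$ elements, of which at most $\eta n$ lie on the diagonal. Moreover, all columns of $A$ and $B$ have squared norm $1+o(1)$, uniformly.
\end{claim}
The claim is proved in Appendix~\ref{app:smallball}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (Part III)]
Let $X\in\calB_n$ satisfy $f(X)\le1$ and $X_{ij}=1$ for some $i\ne j$. Lemma~\ref{lem:uniform} with $\epsilon=1/2$ gives $\|X^\circ\|_F\le\beta$ for an absolute constant $\beta\ge1$. Take $\eta=1/(16\beta^2)$. Since $X=tI+X^\circ$ with $t\le1$, Claim~\ref{claim:smallball} and the Cauchy--Schwarz inequality give
\[
\sum_{(k,l)\in\Omega_{ij}}X_{kl}\le\eta n+\beta\sqrt\eta\,n\le n/2.
\]
So $X$ has mass at least $n/2$ outside $\Omega_{ij}$. Put $a=Ae_i$ and $b=Be_j$. As $Xe_j=e_i$, the $j$th column of $AX-XB$ is $a-Xb$. Using the row and column sums of $X$, we obtain
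\[
\frac{\eta^2}2\le\sum_{k,l}X_{kl}(a_k-b_l)^2=\|b\|_2^2-\|a\|_2^2+2\langle a,a-Xb\rangle\le o(1)+4\sqrt{f(X)}.
\]
Thus, for large $n$, every node with a wrong assignment has $\ell(p)\ge c_0:=\eta^4/256$.

If $\sigma\le\sqrt{c_0}/(2\sqrt n)$, then w.h.p.\ $f(I)=\sigma^2\|Z\|_F^2\le2\sigma^2n<c_0$. In that case $I$ is the unique optimum, and the nodes with $\ell(p)\le\OPT$ are exactly the restrictions of the identity. Hence $N(\OPT)=1+\sum_{k=0}^n(n-k)$.
\end{proof}

\begin{remark}[Non-Gaussian entries]
Parts I and II use the distribution of $(A,Z)$ only through Lemma~\ref{lem:uniform}. They hold, together with Corollary~\ref{cor:exponent}, for all independent Wigner matrices $A$ and $Z$.
\end{remark}

\section{Proof of Lemma~\ref{lem:uniform}}\label{sec:uniform}
Let $\calS_\delta$ be the set of $n\times n$ matrices with at most $\delta n$ nonzero entries in each row and each column, and let $\calT_\delta=\{S\in\calS_\delta:\|S\|_F\le1\}$. A doubly stochastic matrix is within a constant Frobenius distance of $\calS_\delta$, so it is enough to understand $f$ on sparse matrices. The terms $\|AS\|_F^2$ and $\|SB\|_F^2$ are covered by standard estimates, proved in Appendix~\ref{app:standard}.

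\begin{claim}\label{claim:standard}
Let $W$ be a Wigner matrix. For each $\eta\in(0,1)$ there is $\delta>0$ such that w.h.p.\ $\|W\|_2\le C$, $\big|\|W\|_F^2-n\big|\le\eta n$, and $\big|\|Wx\|_2^2-\|x\|_2^2\big|\le\eta\|x\|_2^2$ for every vector $x$ with at most $\delta n$ nonzero entries.
\end{claim}

The difficulty is the cross term $\langle AS,SB\rangle$. For $P,Q\in\{A,Z\}$, let $\chi_{PQ}$ be $1$ if $P$ and $Q$ are the same letter and $0$ otherwise, and define
\[
q_{PQ}(S)=\langle S,PSQ\rangle-\chi_{PQ}\frac{\Tr(S)^2}n=\langle P,SQS^T\rangle-\chi_{PQ}\frac{\Tr(S)^2}n.
\]
\begin{lemma}\label{lem:rip}
For each $\eta>0$ there is $\delta>0$ such that w.h.p.\ $|q_{PQ}(S)|\le\eta\|S\|_F^2$ for all $S\in\calS_\delta$ and all $P,Q\in\{A,Z\}$.
\end{lemma}
We first deduce Lemma~\ref{lem:uniform}.

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $\eta=\epsilon/7$. Choose $\delta$ so that Lemma~\ref{lem:rip} holds on $\calS_{2\delta}$, and so that Claim~\ref{claim:standard} holds for the Wigner matrices $A$, $Z$ and $B/\sqrt{1+\sigma^2}$. We work on these events, with $n\ge2/\delta$.

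Let $S\in\calS_\delta$ be traceless with $\|S\|_F=1$. The matrices $S\pm I/\sqrt n$ belong to $\calS_{2\delta}$ and have squared norm $2$. Since $P$ and $Q$ are symmetric,
\[
q_{PQ}(S+I/\sqrt n)-q_{PQ}(S-I/\sqrt n)=4\Tr(PSQ)/\sqrt n.
\]
By homogeneity, every traceless $S\in\calS_\delta$ therefore satisfies
\begin{align}
|\langle S,PSQ\rangle|\le\eta\|S\|_F^2\qquad\text{and}\qquad|\Tr(PSQ)|\le\eta\sqrt n\|S\|_F. \label{eq:traceless}
\end{align}

Now take $X\in\calB_n$. Let $F$ keep the off-diagonal entries of $X$ that are at most $2/(\delta n)$ and be zero elsewhere. Then $\|F\|_F^2\le2/\delta$. The matrix $S=X^\circ-F$ is traceless, and its support is disjoint from that of $F$. Each of its rows and columns has at most $\delta n/2+1\le\delta n$ nonzero entries. For $Y=X-F=tI+S$, we have $AY-YB=AS-SB-t\sigma Z$, and so
\[
f(Y)=\|AS\|_F^2+\|SB\|_F^2-2\langle S,ASB\rangle-2t\sigma\langle Z,AS-SB\rangle+t^2\sigma^2\|Z\|_F^2.
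\]
We compare this term by term with $g(Y)=(2+\sigma^2)\|S\|_F^2+\sigma^2nt^2$.
\begin{itemize}
\item Claim~\ref{claim:standard}, applied to the columns and to the rows of $S$, shows that $\|AS\|_F^2+\|SB\|_F^2$ is within $3\eta\|S\|_F^2$ of $(2+\sigma^2)\|S\|_F^2$.
\item By \eqref{eq:traceless}, $2|\langle S,ASB\rangle|\le4\eta\|S\|_F^2$.
\item We have $\langle Z,AS-SB\rangle=\Tr(ASZ)-\Tr(ZSA)-\sigma\Tr(ZSZ)$. By \eqref{eq:traceless}, the fourth term has absolute value at most $6\eta t\sigma\sqrt n\|S\|_F\le3\eta(\|S\|_F^2+\sigma^2nt^2)$.
\item The last term is within $\eta\sigma^2nt^2$ of $\sigma^2nt^2$.
\end{itemize}
Altogether, $|f(Y)-g(Y)|\le10\eta\|S\|_F^2+4\eta\sigma^2nt^2\le5\eta g(Y)$. In particular, $f(Y)\le2g(Y)$.

It remains to restore $F$. We have $0\le g(X)-g(Y)=(2+\sigma^2)\|F\|_F^2\le6/\delta$. Also $|\sqrt{f(X)}-\sqrt{f(Y)}|\le\|AF-FB\|_F\le C/\sqrt\delta$, which implies $|f(X)-f(Y)|\le\eta f(Y)+C/(\eta\delta)$. Hence $|f(X)-g(X)|\le7\eta g(X)+C/(\eta\delta)$, as required.
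\end{proof}

A union bound alone does not prove Lemma~\ref{lem:rip}. A net of $\calT_\delta$ has size exponential in $n^2$, whereas for $S$ of rank one the deviation probability of $q_{PQ}(S)$ is only exponentially small in $n$. We therefore treat the large and the small singular values of $S$ separately.

\subsection{Large Singular Values}
We use Talagrand's comparison inequality in the following form \cite[Theorems 8.5.5 and 8.6.1]{Ver}. Let $T\subset\bbR^d$ be bounded and contain $0$. Let $(\zeta_x)_{x\in T}$ be a centered process with $\zeta_0=0$ and $\|\zeta_x-\zeta_y\|_{\psi_2}\le L\|x-y\|_2$. If $\gamma$ is a standard Gaussian vector, then with probability at least $1-2e^{-s^2}$,
\begin{align}
\sup_{x\in T}|\zeta_x|\le CL\Big(\bbE\sup_{x\in T}\langle\gamma,x\rangle+s\sup_{x\in T}\|x\|_2\Big). \label{eq:talagrand}
\end{align}

\begin{lemma}\label{lem:lowrank}
Let $P$ be a Wigner matrix, $r\in[n]$ and $\delta\in(0,1)$. With probability at least $1-2e^{-r}$,
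\[
|\langle P,S\Gamma S^T\rangle|\le C\left(\sqrt{r/n}+\sqrt{\delta\log(e/\delta)}\right)
\]
for all $S\in\calT_\delta$ and all symmetric $\Gamma$ with $\operatorname{rank}\Gamma\le r$ and $\|\Gamma\|_2\le1$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of all these matrices $M=S\Gamma S^T$. For each $M\in\mathcal M$, fix a decomposition $M=U\Delta U^T$, where $U\in\bbR^{n\times r}$ has orthonormal columns and $\Delta\in\bbR^{r\times r}$ is diagonal. Define $\varphi(M)=(U\Delta,\Delta)$, and let $T=\varphi(\mathcal M)$. We record two facts:
\begin{align}
\|\Delta\|_*=\|M\|_*\le\|S\Gamma\|_F\|S\|_F\le1,\qquad U\Delta=MU=S\Theta, \label{eq:factor}
\end{align}
where $\Theta=\Gamma S^TU$ satisfies $\|\Theta\|_F\le1$. In particular, $T$ contains $0$ and lies in the ball of radius $\sqrt2$.

For two elements of $\mathcal M$, direct expansion gives
\[
M-M'=(U\Delta-U'\Delta')U^T+U'(U\Delta-U'\Delta')^T-U'(\Delta-\Delta')U^T.
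\]
Thus $\|M-M'\|_F\le\sqrt5\,\|\varphi(M)-\varphi(M')\|_2$. Since $\|\langle P,M-M'\rangle\|_{\psi_2}\le Cn^{-1/2}\|M-M'\|_F$, the process $\zeta_{\varphi(M)}=\langle P,M\rangle$ is well defined and satisfies the hypothesis of \eqref{eq:talagrand} with $L=Cn^{-1/2}$.

We now bound the Gaussian supremum. Let $G\in\bbR^{n\times r}$ and $H\in\bbR^{r\times r}$ have independent standard Gaussian entries. For $E\subseteq[n]$, let $G_E$ consist of the rows of $G$ indexed by $E$. By \eqref{eq:factor},
\[
\langle G,U\Delta\rangle+\langle H,\Delta\rangle\le\|G^TS\|_F+\|H\|_2\le\max_{|E|\le\delta n}\|G_E\|_2+\|H\|_2.
\]
The second inequality holds because $\|S\|_F\le1$ and each column of $S$ has at most $\delta n$ nonzero entries. We have $\bbE\|H\|_2\le2\sqrt r$ and $\bbE\|G_E\|_2\le\sqrt r+\sqrt{\delta n}$ \cite[Theorem 7.3.1]{Ver}. There are at most $(e/\delta)^{\delta n}$ sets $E$, and each $\|G_E\|_2$ is a $1$-Lipschitz function of $G$. Gaussian concentration therefore gives
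\[
\bbE\sup_{x\in T}\langle\gamma,x\rangle\le3\sqrt r+\sqrt{\delta n}+\sqrt{2\delta n\log(e/\delta)}.
\]
The lemma follows from \eqref{eq:talagrand} with $s=\sqrt r$.
\end{proof}

\subsection{Small Singular Values}
When all singular values are of order $n^{-1/2}$ or less, the deviation probability is exponentially small in $n^2$.
\begin{claim}\label{claim:flat}
There is $c_1\in(0,1)$ with the following property. Fix $\eta\in(0,1)$ and let $n$ be large enough in terms of $\eta$. For every deterministic $Y$ with $\|Y\|_F\le1$ and $\|Y\|_2\le1/(\eta\sqrt n)$,
\[
\bbP\left(|q_{PQ}(Y)|>2\eta\right)\le2e^{-c_1\eta^4n^2}.
\]
\end{claim}
This follows from the Hanson--Wright inequality; see Appendix~\ref{app:flat}.

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
Fix $P,Q$ and write $q=q_{PQ}$. It suffices to show that for each $\eta\in(0,1/2)$ there is $\delta>0$ with $\sup_{\calT_\delta}|q|\le C\eta$ w.h.p. Choose $\delta\in(0,1)$ so small that
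\begin{align}
\delta\log\frac{3e}{\delta\eta}\le\frac{c_1\eta^4}2. \label{eq:delta}
\end{align}
By Claim~\ref{claim:standard}, we may assume that $\|P\|_2,\|Q\|_2\le C$.

Let $\theta=1/(\eta\sqrt n)$. For $S\in\calT_\delta$, form $S^\flat$ by replacing each singular value $s_i$ of $S$ by $\min(s_i,\theta)$. This is the Euclidean projection of $S$ onto the convex set $\{Y:\|Y\|_2\le\theta\}$. Hence $S\mapsto S^\flat$ is $1$-Lipschitz in the Frobenius norm, and $\|S^\flat\|_F\le1$. If $v_i$ are the right singular vectors of $S$, then
\[
S^\flat=S(I-R),\qquad R=\sum_{i:s_i>\theta}(1-\theta/s_i)v_iv_i^T.
\]
Here $0\preceq R\preceq I$ and $\operatorname{rank}R\le\theta^{-2}=\eta^2n$.

We first compare $q(S)$ with $q(S^\flat)$. We have $SQS^T-S^\flat Q(S^\flat)^T=S\Gamma S^T$, where
\[
\Gamma=Q-(I-R)Q(I-R)=RQ+(I-R)QR.
\]
The matrix $\Gamma$ is symmetric, has rank at most $2\eta^2n$, and satisfies $\|\Gamma\|_2\le2\|Q\|_2\le C$. Apply Lemma~\ref{lem:lowrank} with $r=\lceil2\eta^2n\rceil$. That lemma is uniform in $\Gamma$, so it applies even when $Q=P$. Together with \eqref{eq:delta}, it gives $|\langle P,S\Gamma S^T\rangle|\le C\eta$ for all $S\in\calT_\delta$, w.h.p. For the trace terms,
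\[
\frac{|\Tr(S)^2-\Tr(S^\flat)^2|}n\le\frac{2|\Tr(SR)|}{\sqrt n}\le\frac{2\|R\|_F}{\sqrt n}\le2\eta.
\]
Thus w.h.p.\ $|q(S)-q(S^\flat)|\le C\eta$ for all $S\in\calT_\delta$.

Next we bound $q(S^\flat)$. The set $\calT_\delta$ is a union of unit balls of at most $(e/\delta)^{\delta n^2}$ coordinate subspaces, each of dimension at most $\delta n^2$. It therefore has a deterministic $\eta$-net $\mathcal N\subseteq\calT_\delta$ of size at most $(3e/(\delta\eta))^{\delta n^2}$. By \eqref{eq:delta}, Claim~\ref{claim:flat} and a union bound, w.h.p.\ $|q(S^\flat)|\le2\eta$ for all $S\in\mathcal N$. On the unit Frobenius ball, $q$ is Lipschitz with constant $2(\|P\|_2\|Q\|_2+1)\le C$. Since $S\mapsto S^\flat$ is $1$-Lipschitz, we get $|q(S^\flat)|\le C\eta$ for all $S\in\calT_\delta$. Adding the two bounds proves the lemma.
\end{proof}

\section{Conclusion and Future Work}
The noise level $n^{-1/2}$, at which the minimizer of the Birkhoff relaxation leaves the planted permutation, is also the level at which the relaxation stops giving proofs of optimality of polynomial size. Above it, the smallest proof has $(n!)^{(1+o(1))\sigma^2/(2+\sigma^2)}$ pieces, and assigning vertices in a fixed order attains this exponent.

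Our lower bound allows any convex regions, but it keeps the objective $f$. It does not cover methods that replace $f$ by another function with the same values on the permutations of a node, such as the bound of \cite{AB}, or methods that lift to more variables \cite{HNT}. It would be interesting to find their exponents. We have also not determined the degree of the polynomial at $\sigma=s/\sqrt n$ for each fixed $s$, which would require identifying the additive constant in Lemma~\ref{lem:uniform}.

\appendix
\section{Arbitrary Perturbations}\label{app:arbitrary}
\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
The derivation of \eqref{eq:bary} is deterministic. Combining it with $f(X)\le\Lambda^2\|X\|_F^2$ gives the lower bound.

For the upper bound, apply Lemma~\ref{lem:uniform} with $\sigma=0$ and $\epsilon=1/5$. On an event that depends only on $A$ and holds w.h.p.,
\[
\|AX-XA\|_F^2\ge\tfrac85\|X^\circ\|_F^2-C\qquad\text{for all }X\in\calB_n.
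\]
Given $B$, relabel its vertices so that $I$ solves \eqref{eq:qap}. This does not change $N(\OPT)$, and it gives $\|A-B\|_F^2=\OPT$. Let $p$ be a node of type $(m,w)$, and suppose that $X\in\calF_p$ has $f(X)\le\OPT$. Since $X$ is a convex combination of permutation matrices, $\|X\|_2\le1$, and so
\[
\|AX-XA\|_F\le\sqrt{f(X)}+\|X(B-A)\|_F\le2\sqrt{\OPT}.
\]
It follows that $w\le\|X^\circ\|_F^2\le\frac52\OPT+C$. There are at most $(n+1)^2$ types and at most $n^{2w}$ nodes of type $(m,w)$. Now \eqref{eq:count} gives $N(\OPT)\le n^{5\OPT+C}$ after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edit}]
Let $A_G,A_H$ be the adjacency matrices, and set $A=(2A_G-J+I)/\sqrt n$ and $B=(2A_H-J+I)/\sqrt n$. For a uniformly random $G$, the matrix $A$ is a Wigner matrix. Every $X\in\calB_n$ commutes with $J$, so $f(X)=\frac4n\|A_GX-XA_H\|_F^2$ and $\OPT=8d/n$. By Theorem~\ref{thm:arbitrary}, the search creates at most $n^{40d/n+C}$ nodes. Each bound is the value of a convex quadratic program with rational data of polynomial size, and can be computed exactly in polynomial time \cite{KTK}.
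\end{proof}

\section{Technical Details for Part III: No Backtracking}
\subsection{Proof of Claim~\ref{claim:smallball}}\label{app:smallball}
A Gaussian variable of variance at least $1$ lies in any interval of length $2\eta$ with probability at most $0.8\eta$. For fixed $j$, the variables $\sqrt nB_{lj}$ with $l\ne j$ are i.i.d.\ $N(0,1+\sigma^2)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2e^{-c\eta^2n}$, every interval of length $2\eta$ contains at most $0.9\eta n$ of them. On this event, $|\Omega_{ij}|\le n(0.9\eta n+1)\le\eta n^2$ for all $i$ and large $n$.

For fixed $i\ne j$, the variables $\sqrt n(A_{ki}-B_{kj})$ with $k\notin\{i,j\}$ are i.i.d.\ $N(0,2+\sigma^2)$. By Hoeffding's inequality, with probability at least $1-e^{-c\eta^2n}$, the set $\Omega_{ij}$ has at most $0.9\eta n+2\le\eta n$ diagonal elements. A union bound over $(i,j)$ gives the first assertion. Finally, chi-square concentration and a union bound show that w.h.p.\ all squared column norms are $1+O(\sigma^2+\sqrt{(\log n)/n})$. \qed

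\section{Technical Details for Lemma~\ref{lem:uniform}}
We use the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver}. If $\xi$ has independent centered coordinates with bounded subgaussian norms and $D$ is a deterministic square matrix, then
\begin{align}
\bbP\left(|\xi^TD\xi-\bbE\,\xi^TD\xi|>s\right)\le2\exp\left(-c\min\left\{\frac{s^2}{\|D\|_F^2},\frac s{\|D\|_2}\right\}\right). \label{eq:hw}
\end{align}

\subsection{Proof of Claim~\ref{claim:standard}}\label{app:standard}
The bound on $\|W\|_2$ is \cite[Corollary 4.4.8]{Ver}, and the bound on $\|W\|_F^2$ follows from Chebyshev's inequality. Let $\xi$ list the entries of $\sqrt nW$ on and above the diagonal, so that $\|W\|_F^2\le2\|\xi\|_2^2/n$. For a fixed unit vector $x$, we can write $\|Wx\|_2^2=\xi^TD\xi$, where $D\succeq0$, $\|D\|_2\le2/n$ and $\operatorname{rank}D\le n$. In particular, $\|D\|_F\le2/\sqrt n$. The mean of $\|Wx\|_2^2$ is $1+O(1/n)$. By \eqref{eq:hw}, for large $n$,
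\[
\bbP\left(\big|\|Wx\|_2^2-1\big|>\eta/2\right)\le2e^{-c\eta^2n}.
\]
Take a $1/4$-net of the unit sphere in each coordinate subspace of dimension at most $\delta n$. These nets can be chosen with at most $(9e/\delta)^{\delta n}$ points in total. On each sphere, the supremum of $|x^T(W^2-I)x|$ is at most twice its maximum on the net. A union bound finishes the proof once $\delta\log(9e/\delta)\le c\eta^2/2$. \qed

\subsection{Proof of Claim~\ref{claim:flat}}\label{app:flat}
Let $\xi$ list the entries of $\sqrt nA$ and $\sqrt nZ$ on and above the diagonal. The linear maps $\xi\mapsto P$ and $\xi\mapsto Q$ have operator norm at most $\sqrt{2/n}$ when matrices carry the Frobenius norm. The map $Q\mapsto YQY^T$ has matrix $Y\otimes Y$, whose Frobenius norm is $\|Y\|_F^2\le1$ and whose operator norm is $\|Y\|_2^2\le1/(\eta^2n)$. Consequently,
\[
\langle P,YQY^T\rangle=\xi^TD\xi\qquad\text{with}\qquad\|D\|_F\le\frac2n,\qquad\|D\|_2\le\frac2{\eta^2n^2}.
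\]
By \eqref{eq:hw}, this variable is within $\eta$ of its mean with probability at least $1-2e^{-c\eta^3n^2}\ge1-2e^{-c_1\eta^4n^2}$.

If $P$ and $Q$ are different letters, the mean is zero. If they are the same, then
\[
\bbE\langle P,YPY^T\rangle=\sum_{i,j,k,l}Y_{ij}Y_{kl}\,\bbE[P_{ik}P_{jl}]=\frac{\Tr(Y)^2+\langle Y,Y^T\rangle}n+\sum_iY_{ii}^2\left(\bbE P_{ii}^2-\frac2n\right).
\]
In both cases $|\bbE q_{PQ}(Y)|\le C/n\le\eta$ for large $n$, which proves the claim. \qed

\end{document}
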